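\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rP{\mathbb{P}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\Z{\mathcal{Z}}
\def\sY{\mathsf{Y}}
\def\sU{\mathsf{U}}
\def\rB{\mathsf{B}}
\def\reg{\mathsf{reg}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Projection Constants as Thresholds for\\ Regularized Stochastic Team Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saldi proved that best response iteration solves a regularized stochastic team when a certain spectral radius $\alpha$ is less than one. We show that one is the first of infinitely many sharp thresholds $\alpha_1=1$, $\alpha_2=4/\pi$, $\alpha_3=3/2,\ldots$, the projection constants of the Euclidean spaces. Consider a finite team with any number of agents and piecewise smooth regularizers. If $\alpha_d<\alpha\le\alpha_{d+1}$, then its person-by-person optimal policies form a set of dimension at most $d$, and an $\eps$-optimal policy can be computed with $O(\eps^{-d/2})$ regularized response queries, where the constant depends on the team. For every such $\alpha$, a two-agent team attains both bounds. For arbitrary strongly convex regularizers, we obtain the exponent $O(\alpha^2\ln 2\alpha)$, which is optimal up to a logarithmic factor. With two agents, this gives a fully polynomial approximation scheme in the query model for each fixed $\alpha>1$.
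\end{abstract}

\begin{IEEEkeywords}
Team decision theory, regularization, person-by-person optimality, lower bounds, projection constants.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

In a team problem, as formulated by Marschak \cite{Mar55} and Radner \cite{Rad62}, agents with different information maximize a single reward. Finding an optimal policy is NP-hard \cite{TsAt85}. The natural heuristic lets each agent respond optimally to the others, but it can stop at any person-by-person optimal policy.

Saldi \cite{Sal20} removed this obstacle by regularization. Suppose that Agent~$i$ pays a penalty that is $\rho_i$-strongly convex in the $l_1$-norm, and that its action changes the reward by at most $\lambda_i$. Let $\alpha$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $\lambda_i/(2\rho_j)$. If $\alpha<1$, then there is only one person-by-person optimal policy, best response iteration converges to it geometrically, and an asynchronous version converges as well \cite[Theorems 1 and 2]{Sal20}. The price is a bias bound proportional to the size of the penalties. One would therefore like to regularize less, and to know what survives when $\alpha>1$.

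Three lines of work are close to this question. The first seeks better uniqueness conditions. For instance, Wang \cite{Wan26} gives a sharp Euclidean spectral condition for entropy regularization with affine payoffs. The second concerns approximation for particular nonconcave objectives. Vavasis \cite{Vav92} treats quadratic programs with a fixed number of eigenvalues of the wrong sign, and Jain, Koehler and Risteski \cite{JKR19} treat mean-field free energies, where the regularizer is entropy. The third concerns unregularized two-agent teams with independent observations, known as free games. Under the exponential time hypothesis, these require quasi-polynomial time even at constant accuracy \cite{AIM14}; see \cite{Gol26} for the dependence on the accuracy. To our knowledge, neither the geometry nor the query complexity of regularized teams has been determined as a function of $\alpha>1$.

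In this paper, we show that both are governed by the numbers
\begin{equation}\label{alphak}
\alpha_k\coloneqq\frac{2\,\Gamma(k/2+1)}{\sqrt{\pi}\,\Gamma((k+1)/2)},\qquad k=1,2,\ldots.
\end{equation}
The number $\alpha_k$ is known in Banach space theory as the projection constant of $k$-dimensional Euclidean space \cite{Gru60,Rut65}. For the class of piecewise smooth regularizers, which contains the entropic and quadratic ones, the worst case is as follows. The first row comes from \cite{Sal20}, and the others are Theorems~\ref{dimthm}--\ref{algthm}.
\begin{center}
\begin{tabular}{c|c|c}
spectral radius & dimension of the person-by-person optimal set & queries for accuracy $\eps$\\ \hline
$\alpha<1$ & $0$ & $O(\ln(1/\eps))$\\
$1<\alpha\le 4/\pi$ & $1$ & $\Theta(\eps^{-1/2})$\\
$4/\pi<\alpha\le 3/2$ & $2$ & $\Theta(\eps^{-1})$\\
$\alpha_d<\alpha\le\alpha_{d+1}$ & $d$ & $\Theta(\eps^{-d/2})$
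\end{tabular}
\end{center}
The thresholds do not depend on the numbers of agents, observations or actions, although the constants in the last column depend on the team. The lower bounds need only two agents. They apply to randomized algorithms that access the regularizers through queries, and also to the number of bits exchanged by agents who know only their own regularizers. They make no claim about one fixed and publicly known regularizer.

In particular, no constant larger than one can replace one in Saldi's condition if geometric convergence is to be kept, whatever query algorithm is used. If a polynomial dependence on $1/\eps$ is acceptable, then every constant can. Theorem~\ref{genthm} proves this without any smoothness, with a bound that, for two agents, is also polynomial in the numbers of observations and actions.

Section~\ref{model} describes the model. Section~\ref{fixed} bounds the dimension of the fixed point set of the best response operator. Section~\ref{lower} constructs the extremal teams and proves the lower bounds. Section~\ref{alg} gives the matching algorithm, and Section~\ref{general} analyzes it for arbitrary regularizers. Section~\ref{conc} lists what remains open.

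\section{Regularized Stochastic Team Model}\label{model}

We use the model of \cite{Sal20}, in which Witsenhausen's static reduction \cite{Wit88} has already been applied. There are $N\ge2$ agents. Agent~$i$ has a finite observation space $\sY_i$ and a finite action space $\sU_i$, and $\Delta_i$ is the set of distributions on $\sU_i$. The observations $Y_i$ are independent, with laws $\pi_i$ of full support. Under a policy $\gamma=(\gamma_1,\ldots,\gamma_N)$, where $\gamma_i:\sY_i\to\Delta_i$, the agents draw their actions $U_i\sim\gamma_i(\cdot|Y_i)$ independently and earn
$$
J^{\reg}(\gamma)\coloneqq\E\Big[r(\mathbf Y,\mathbf U)-\sum_{i=1}^N\Omega_i\big(\gamma_i(\cdot|Y_i)\big)\Big].
$$
Throughout, $\|\cdot\|$ is the $l_1$-norm and $|\cdot|$ is the Euclidean norm. Each regularizer $\Omega_i:\Delta_i\to\R$ is continuous and $\rho_i$-strongly convex, with $\rho_i>0$; that is,
$$
\Omega_i(q\mu+(1-q)\mu')\le q\,\Omega_i(\mu)+(1-q)\,\Omega_i(\mu')-\frac{\rho_i}{2}q(1-q)\|\mu-\mu'\|^2,\qquad 0\le q\le 1 .
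$$
A policy is \emph{$\eps$-optimal} if it maximizes $J^{\reg}$ up to $\eps$. It is \emph{person-by-person optimal} if no single agent can increase $J^{\reg}$.

Let $\lambda_i$ be the largest change in $r$ caused by changing $u_i$ alone. We assume that every agent matters, so that $\lambda_i>0$. Define $P(j,i)\coloneqq\lambda_i/(2\rho_j)$ for $i\ne j$ and $P(j,j)\coloneqq0$, and let $\alpha$ be the spectral radius of $P$. Scaling $r$ and the regularizers by a common factor leaves $P$ unchanged, so we normalize $0\le r\le1$. Thus $\eps$ is measured relative to the size of the reduced reward $r$.

\begin{definition}
The \emph{response} of Agent~$i$ to a vector $g\in\R^{\sU_i}$ is the maximizer of $\langle g,\mu\rangle-\Omega_i(\mu)$ over $\Delta_i$. We call $\Omega_i$ \emph{piecewise smooth} if there are finitely many $C^1$ maps on $\R^{\sU_i}$ such that, at each $g$, the response equals the value of one of them.
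\end{definition}

Negative entropy is piecewise smooth, since its response is the softmax map. So is the restriction of any $C^2$ strongly convex function on the affine hull of $\Delta_i$. Indeed, the response is then the maximizer over the affine hull of some face of $\Delta_i$, and each of these maximizers is $C^1$ in $g$ by the implicit function theorem.

\begin{definition}
An algorithm is given $r$, $(\pi_i)$, $(\rho_i)$ and $\eps\in(0,1)$. In one \emph{query}, it submits a vector in $\R^{\sU_i}$ for each pair $(i,y_i)$, and receives the responses and the values of $\Omega_i$ at them. It is \emph{correct} on a class of regularizers if, for all $\rho_i$-strongly convex $\Omega_i$ in that class, it returns an $\eps$-optimal policy with probability at least $2/3$.
\end{definition}

One step of best response iteration is one query.

\subsection{The Thresholds}

Let $\theta$ be uniform on the unit sphere of $\R^k$ and put $c_k\coloneqq\E|\theta_1|$. The standard formula for this integral gives $\alpha_k=kc_k$. The sequence $(\alpha_k)$ is strictly increasing by the log-convexity of $\Gamma$, and \eqref{alphak} gives $\alpha_k\alpha_{k+1}=2(k+1)/\pi$. Hence $2k/\pi<\alpha_k^2<2(k+1)/\pi$. For $a>1$, let $d(a)$ be the integer $d\geq 1$ with $\alpha_d<a\le\alpha_{d+1}$. Then
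\begin{equation}\label{dbound}
\frac{\pi}{2}a^2-2<d(a)<\frac{\pi}{2}a^2 .
\end{equation}

\subsection{An Equivalent Model}

We rescale the policies so that all estimates can be expressed through $\alpha$. Put $t_i\coloneqq\sqrt{\lambda_i/(2\rho_i)}$ and $M\coloneqq tt^T-\diag(t_i^2)$. Conjugation by $\diag(\sqrt{\lambda_i\rho_i})$ takes $P$ to $M$. By the Perron--Frobenius theorem, $Mw=\alpha w$ for some positive vector $w$ with $|w|=1$. Since $M$ is negative definite on $t^\perp$, its other eigenvalues are negative, and so $M\preceq\alpha ww^T$. Thus $p_i\coloneqq w_i^2$ and $b_{ij}\coloneqq M_{ij}/(w_iw_j)$ satisfy
\begin{equation}\label{perron}
\sum_ip_i=1,\qquad\sum_jb_{ij}p_j=\alpha,\qquad\sum_{i,j}b_{ij}v_iv_j\le\alpha\Big(\sum_iv_i\Big)^2\quad\text{for all }v\in\R^N .
\end{equation}
Taking for $v$ the sum of two coordinate vectors gives $0\le b_{ij}\le L$, where $L\coloneqq2\alpha$.

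We identify a policy with the vector $x=(x_1,\ldots,x_N)\in\R^n$ given by
$$
x_i(y,u)\coloneqq\sqrt{p_i\rho_i}\;\pi_i(y)\,\gamma_i(u|y),\qquad n\coloneqq\sum_i|\sY_i||\sU_i| .
$$
These vectors form a polytope $\X$, and their differences lie in
$$
\T\coloneqq\Big\{z\in\R^n:\sum_uz_i(y,u)=0\text{ for all }i,y\Big\}.
$$
The regularized reward becomes $F=J-H$, where $J(x)=\E[r(\mathbf Y,\mathbf U)]$ is a multilinear polynomial, $H(x)=\sum_iH_i(x_i)$, and $H_i(x_i)=\E[\Omega_i(\gamma_i(\cdot|Y_i))]$. Let $F^*\coloneqq\max_\X F$. A subset of $\X$ is \emph{$\delta$-separated} if its points are at mutual $l_1$-distance at least $\delta$.

\begin{lemma}\label{normal}
The function $H_i$ is $(1/p_i)$-strongly convex, and $H$ is $1$-strongly convex. For each $x\in\X$, there is an $n\times n$ matrix $A(x)$ such that the entries of its $(i,j)$ block are at most $b_{ij}$ in absolute value, and
$$
z^T\nabla^2J(x)z'=z^TA(x)z'\qquad\text{for all }z,z'\in\T .
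$$
If $N=2$, then $A(x)$ does not depend on $x$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

\subsection{Consequences of Strong Convexity}

For $g\in\R^n$, let $R(g)$ and $H^*(g)$ be the maximizer and the maximum of $\langle g,x\rangle-H(x)$ over $\X$. One query yields $R(g)$ and $F(R(g))$. Strong convexity gives, for $x\in\X$,
\begin{equation}\label{growth}
\langle g_i,x_i\rangle-H_i(x_i)\le\langle g_i,R_i(g)\rangle-H_i(R_i(g))-\frac{\|x_i-R_i(g)\|^2}{2p_i}.
\end{equation}
Adding two such inequalities, we get
\begin{equation}\label{cocoercive}
\langle g_i-g_i',R_i(g)-R_i(g')\rangle\ge\frac{\|R_i(g)-R_i(g')\|^2}{p_i}.
\end{equation}
Put $\|g\|_*\coloneqq\max\{\langle g,z\rangle:z\in\T,\ \|z\|\le1\}$. Summing \eqref{cocoercive} and \eqref{growth} over $i$, and using $\sum_i\|z_i\|^2/p_i\ge\|z\|^2$, yields the usual duality bounds
\begin{equation}\label{dual}
\|R(g)-R(g')\|\le\|g-g'\|_*,\qquad H^*(g+h)\le H^*(g)+\langle h,R(g)\rangle+\tfrac12\|h\|_*^2 .
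\end{equation}
By Lemma~\ref{normal}, we also have $\|\nabla J(x)-\nabla J(x')\|_*\le L\|x-x'\|$ on $\X$.

\section{Fixed Points of the Best Response Operator}\label{fixed}

The best response operator is $\rB(x)\coloneqq R(\nabla J(x))$. Since $J$ is multilinear, its fixed points are exactly the person-by-person optimal policies. The next result limits the number of directions in which they can vary. Its averaging step is the classical computation of the $1$-summing norm of Euclidean space \cite{Gor69}, which also underlies the little Grothendieck inequality \cite{Pis12}. The relations \eqref{perron} let us apply it to $N$ unequal agents with no loss in the constant.

\begin{proposition}\label{key}
Suppose that $\alpha>1$. Let $x\in\X$, and let $\Z\subset\T$ be a linear subspace such that
\begin{equation}\label{critical}
\langle z_i,(\nabla^2J(x)z)_i\rangle\ge\frac{\|z_i\|^2}{p_i}\qquad\text{for all }z\in\Z\text{ and }i=1,\ldots,N .
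\end{equation}
Then $\dim\Z\le d(\alpha)$.
\end{proposition}

\begin{proof}
Let $k\coloneqq\dim\Z$. We may assume $k\ge2$, and it suffices to prove $\alpha_k<\alpha$. Parametrize $\Z$ linearly by $z_i=V_is$, $s\in\R^k$. The left side of \eqref{critical} is then $s^TQ_is$ for a symmetric matrix $Q_i$, and
\begin{equation}\label{dom}
\|V_is\|^2\le p_i\,s^TQ_is\qquad\text{for all }s\in\R^k .
\end{equation}
Hence each $Q_i$ is positive semidefinite and their sum is positive definite. After a change of basis, $\sum_iQ_i=I$.

Let $v_{il}\in\R^k$ be the rows of $V_i$, let $A_{ij}$ be the blocks of $A(x)$, and put $C_i\coloneqq(\sum_jb_{ij}Q_j)^{1/2}$. We have
\begin{align*}
k=\sum_i\tr Q_i&=\sum_{i,j}\sum_{l,l'}A_{ij}(l,l')\langle v_{il},v_{jl'}\rangle\\
&\le\sum_{i,l}\sum_jb_{ij}\|V_jv_{il}\|&&\text{(by Lemma~\ref{normal})}\\
&\le\sum_{i,l}\sum_jb_{ij}\sqrt{p_j\,v_{il}^TQ_jv_{il}}&&\text{(by \eqref{dom})}\\
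&\le\sqrt\alpha\sum_{i,l}|C_iv_{il}|&&\text{(by Cauchy--Schwarz and \eqref{perron}).}
\end{align*}
Since $\E|\langle v,\theta\rangle|=c_k|v|$ and $\E[\theta\theta^T]=I/k$, a second use of \eqref{dom} gives
\begin{equation}\label{avg}
c_k\sum_l|C_iv_{il}|=\E\|V_iC_i\theta\|\le\big(\E\|V_iC_i\theta\|^2\big)^{1/2}\le\Big(\frac{p_i}{k}\sum_jb_{ij}\tr(Q_iQ_j)\Big)^{1/2}.
\end{equation}
By the previous display, $V_iC_i\ne0$ for some $i$. For this $i$, the first inequality in \eqref{avg} is strict, because a nonzero piecewise linear seminorm on $\R^k$, $k\ge2$, is not constant on the sphere. Summing over $i$ and using Cauchy--Schwarz with $\sum_ip_i=1$, we obtain
$$
kc_k<\sqrt\alpha\,\Big(\frac1k\sum_{i,j}b_{ij}\tr(Q_iQ_j)\Big)^{1/2}.
$$
Finally, apply the last inequality of \eqref{perron} to the vector $(Q_i(l,l'))_{i=1}^N$ and sum over all positions $(l,l')$. This gives
$$
\sum_{i,j}b_{ij}\tr(Q_iQ_j)\le\alpha\tr\Big[\Big(\sum_iQ_i\Big)^2\Big]=\alpha k .
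$$
Therefore $\alpha_k=kc_k<\alpha$.
\end{proof}

We can now prove the first main result. Part (b) covers approximate fixed points as well, because the algorithm will need them.

\begin{theorem}\label{dimthm}
Suppose that $\alpha>1$, and let $d=d(\alpha)$.
\begin{itemize}
\item[(a)] For arbitrary regularizers, the set of person-by-person optimal policies contains no bi-Lipschitz image of a nonempty open subset of $\R^{d+1}$.
\item[(b)] Suppose that the regularizers are piecewise smooth, and let $K>0$. There is a constant $C$, depending on $K$ and the team, such that for $0<\delta\le2$ every $\delta$-separated subset of $\{x\in\X:\|x-\rB(x)\|\le K\delta\}$ has at most $C\delta^{-d}$ points. In particular, the set of person-by-person optimal policies has Hausdorff dimension at most $d$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $\varphi$ is a bi-Lipschitz map from such an open set into the fixed point set. By Rademacher's theorem, it is differentiable at some $s_0$. Its derivative there is injective, with range $\Z\subset\T$. Apply \eqref{cocoercive} to $g=\nabla J(\varphi(s_0+\tau s))$ and $g'=\nabla J(\varphi(s_0))$, divide by $\tau^2$, and let $\tau\to0$. This gives \eqref{critical} at $x=\varphi(s_0)$, which contradicts Proposition~\ref{key}.

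(b) There are finitely many $C^1$ maps $R^\sigma$ such that the closed sets $\{R=R^\sigma\}$ cover $\R^n$. Let $G_\sigma$ be their interiors. A finite union of nowhere dense sets is nowhere dense, so the closures $\overline{G_\sigma}$ still cover $\R^n$. Let $g\in G_\sigma$, $h\in\R^n$ and $z=\nabla R^\sigma(g)h$, where $\nabla R^\sigma$ is the Jacobian. Differentiating $R$ and using \eqref{cocoercive}, we get
\begin{equation}\label{jac}
z\in\T\quad\text{and}\quad\langle z_i,h_i\rangle\ge\|z_i\|^2/p_i\quad\text{for all }i .
\end{equation}
By continuity, this also holds for $g\in\overline{G_\sigma}$.

The compact sets $\X_\sigma\coloneqq\{x\in\X:\nabla J(x)\in\overline{G_\sigma}\}$ cover $\X$. On $\X_\sigma$, the residual $x-\rB(x)$ equals the $C^1$ map $\Theta_\sigma(x)\coloneqq x-R^\sigma(\nabla J(x))$. Fix $x\in\X_\sigma$. By \eqref{jac} with $h=\nabla^2J(x)z$, the kernel of $\nabla\Theta_\sigma(x)$ lies in $\T$ and satisfies \eqref{critical}. It therefore has dimension at most $d$. Choose a linear map $\ell:\R^n\to\R^d$ that is injective on this kernel. The map $(\Theta_\sigma,\ell)$ has an injective derivative at $x$, so it is bi-Lipschitz on a bounded neighborhood of $x$.

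Consider a $\delta$-separated set of points of $\X_\sigma$ in this neighborhood, all with residual at most $K\delta$. Their images under $(\Theta_\sigma,\ell)$ are separated by a constant multiple of $\delta$. They lie in the product of a ball of radius $K\delta$ in $\R^n$ and a fixed bounded subset of $\R^d$. By comparing volumes, there are $O(\delta^{-d})$ of them. Finitely many such neighborhoods cover each $\X_\sigma$, and the claim follows.
\end{proof}

\section{Lower Bounds}\label{lower}

In this section, we show that every threshold is attained. In the extremal team, two agents choose directions in $\R^k$ and are rewarded when the angle between them is acute. The regularizers leave $k$ directions exactly flat, with enough slack to add a small function of these directions.

\begin{proposition}\label{construct}
Let $k\ge1$ and $a>\alpha_k$. There exist
\begin{itemize}
\item a two-agent reward $r$ with one observation per agent, a common finite action space $\sU$, and $\lambda_1=\lambda_2=1$,
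\item a distribution $\nu$ of full support on $\sU$, and linear maps $V:\R^k\to\R^{\sU}$ and $\Pi:\R^{\sU}\to\R^k$ with $\mathbf 1^TV=0$, $\Pi\nu=0$ and $\Pi V=I$,
\item a quadratic function $\Omega_0$ and a number $\eta>0$,
\end{itemize}
with the following property. If $f_1,f_2\in C^2(\R^k)$ have Hessians of operator norm at most $\eta$, then $\Omega_i\coloneqq\Omega_0-f_i\circ\Pi$ is $\rho_i$-strongly convex on $\R^\sU$ with $\rho_i=1/(2a)$, so that $\alpha=a$. Moreover, for all action distributions $\mu_1,\mu_2$, with $s_i\coloneqq\Pi\mu_i$,
\begin{equation}\label{landscape}
J^{\reg}(\mu_1,\mu_2)\le\tfrac12-\tfrac14|s_1-s_2|^2+f_1(s_1)+f_2(s_2),
\end{equation}
and equality holds if and only if $\mu_i=\nu+Vs_i$ for $i=1,2$.
\end{proposition}

\begin{proof}
Let $\nu$ be a distribution on the unit sphere of $\R^k$ that has finite support $\sU$ and is invariant under $u\mapsto-u$. With $\sgn0=0$, define
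$$
S(u,v)\coloneqq\sgn\langle u,v\rangle,\qquad r(u,v)\coloneqq\tfrac12(1+S(u,v)),\qquad(V_0s)(u)\coloneqq\nu(u)\langle u,s\rangle .
$$
By symmetry, $\lambda_1=\lambda_2=1$, $S\nu=0$ and $\mathbf 1^TV_0=0$. Let $\nu$ converge weakly to the uniform distribution. Then $\|V_0s\|\to c_k$ uniformly on $|s|=1$, since these functions are $1$-Lipschitz in $s$. Also
$$
V_0^TSV_0=\sum_{u,v}\nu(u)\nu(v)\sgn\langle u,v\rangle\,uv^T\longrightarrow\frac{c_k}{k}I,
$$
because $\{\langle u,v\rangle=0\}$ is a null set in the limit and $\E[\sgn\langle\theta,v\rangle\,\theta]=c_kv$ for $|v|=1$. Put $V\coloneqq V_0(V_0^TSV_0)^{-1/2}$. Then $\max_{|s|=1}\|Vs\|^2\to kc_k=\alpha_k$. We can therefore fix $\nu$ and $a'<a$ such that
$$
V^TSV=I,\qquad\|Vs\|^2\le a'|s|^2\quad\text{for all }s .
$$

Let $\Pi\coloneqq V^TS$. Every $\mu\in\R^\sU$ can be written as $\mu=\nu+Vs+\xi$, where $s=\Pi\mu$ and $\Pi\xi=0$. For a constant $K>|\sU|$, define
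$$
\Omega_0(\mu)\coloneqq\tfrac14|s|^2+\tfrac K4|\xi|^2 .
$$
Since $\mu_1^TS\mu_2=\langle s_1,s_2\rangle+\xi_1^TS\xi_2$, the right side of \eqref{landscape} exceeds the left side by
$$
\tfrac K4\big(|\xi_1|^2+|\xi_2|^2\big)-\tfrac12\xi_1^TS\xi_2\ge\tfrac{K-|\sU|}{4}\big(|\xi_1|^2+|\xi_2|^2\big).
$$
This proves \eqref{landscape} and its equality case.

It remains to check strong convexity. In a direction $z=Vs+\xi$ with $\Pi\xi=0$, the second derivative of $\Omega_i$ is at least $Q(z)\coloneqq(\frac12-\eta)|s|^2+\frac K2|\xi|^2$. By Cauchy--Schwarz,
$$
\|z\|^2\le\Big(\sqrt{a'}\,|s|+\sqrt{|\sU|}\,|\xi|\Big)^2\le\Big(\frac{2a'}{1-2\eta}+\frac{2|\sU|}{K}\Big)Q(z).
$$
For small $\eta$ and large $K$, the last expression is at most $2a\,Q(z)$.
\end{proof}

The next theorem is the second main result. Part (b) uses the hidden bump argument of black-box optimization \cite{NeYu83,BCG21}. Part (c) uses the following fact \cite{KaSc92,Raz92}: two parties who hold subsets of $\{1,\ldots,m\}$ must exchange at least a constant multiple of $m$ bits to decide, with error probability at most $1/3$, whether the subsets intersect.

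\begin{theorem}\label{lowthm}
Let $a>1$ and $d=d(a)$. There is a two-agent team with quadratic regularizers and $\alpha=a$, and there is a constant $c>0$, such that the following hold for all sufficiently small $\eps$.
\begin{itemize}
\item[(a)] The optimal policies form a polytope of dimension $d$.
\item[(b)] Every algorithm that is correct on piecewise smooth regularizers makes at least $c\,\eps^{-d/2}$ queries in expectation on this team.
\item[(c)] Keep $r,\rho_1,\rho_2$, and let each agent know only its own regularizer. Suppose that, for all piecewise smooth $\rho_i$-strongly convex regularizers, a protocol leaves the agents with their components of an $\eps$-optimal policy with probability at least $2/3$. Then it exchanges at least $c\,\eps^{-d/2}$ bits in the worst case.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{construct} with $k=d$. The required team, which we call team~$0$, has $f_1=f_2=0$. The polytope $O\coloneqq\{s:\nu+Vs\ge0\}$ contains a neighborhood of the origin. By \eqref{landscape}, the optimal policies are exactly $\mu_1=\mu_2=\nu+Vs$ with $s\in O$. This proves (a).

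Fix a smooth function $\psi:\R^d\to[0,1]$ with $\psi(0)=1$ and compact support in the open unit ball. Fix $\zeta\in(0,1/4]$ such that the Hessian of $\zeta\psi$ has norm at most $\eta$, and define $\delta$ by $\zeta\delta^2=2\eps$. Choose points $o_1,\ldots,o_m\in O$ at mutual Euclidean distance at least $3\delta$, with $m$ of order $\eps^{-d/2}$. Let $O_j$ be the open ball of radius $\delta$ about $o_j$, and put
$$
\psi_j(s)\coloneqq2\eps\,\psi\big((s-o_j)/\delta\big).
$$
Any sum of distinct $\psi_j$ is admissible in Proposition~\ref{construct} and yields a piecewise smooth regularizer.

(b) Let team~$j$ have $f_1=\psi_j$ and $f_2=0$. Its optimal value is $\frac12+2\eps$, and all its $\eps$-optimal policies satisfy $\Pi\mu_1\in O_j$. Suppose that Agent~$1$ answers a query in team~$0$ with a response $\mu$ such that $\Pi\mu\notin O_j$. The regularizers of teams $0$ and $j$ agree near $\mu$. By concavity, the query has the same answer in team~$j$.

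Run the algorithm on both teams with the same random bits. The runs coincide until a response of Agent~$1$ in team~$0$ is mapped by $\Pi$ into $O_j$. Correctness on team~$j$ thus implies that, with probability at least $2/3$, either a response or the output of Agent~$1$ in team~$0$ is mapped into $O_j$. The balls are disjoint. Summing over $j$, we find that the expected number of queries on team~$0$ is at least $2m/3-1$.

(c) Give Agent~$i$ a set $I_i\subset\{1,\ldots,m\}$, and let $f_i=\sum_{j\in I_i}\psi_j$. If the sets intersect, the optimal value is $\frac12+4\eps$. Consider a policy for which $s_1$ and $s_2$ do not lie in a common $O_j$ with $j\in I_1\cap I_2$. Either some $f_i(s_i)$ vanishes, or $\frac14|s_1-s_2|^2\ge\delta^2/4\ge2\eps$. In both cases its reward is at most $\frac12+2\eps$.

After the protocol, Agent~$1$ announces the index $j\in I_1$ with $s_1\in O_j$, if there is one, and Agent~$2$ reports whether $j\in I_2$. This never reports a false intersection, and it finds a true one with probability at least $2/3$. It costs $O(\ln m)$ additional bits, so (c) follows from the fact stated above.
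\end{proof}

\subsection*{Example}
For $k=1$, we have $\sU=\{-1,1\}$, and the agents are rewarded for choosing the same action. For $k=2$, let $\nu$ be uniform on the vertices of a regular hexagon. Then $\|V_0s\|\le\frac23|s|$ and $V_0^TSV_0=\frac13I$, so we can take $a'=4/3$. Six actions per agent therefore force order $\eps^{-1}$ queries whenever $\alpha>4/3$. Larger polygons lower this value towards $4/\pi\approx1.273$.

\section{An Iterative Algorithm with the Optimal Exponent}\label{alg}

We now match Theorem~\ref{lowthm}(b). The algorithm keeps a set of candidate policies and halves its resolution in each round. As in other branch-and-bound methods \cite{BCG21}, its cost is a sum of packing numbers of near-optimal sets. Throughout this section and the next, $\alpha>1$, so that $L>2$.

\begin{lemma}\label{refine}
There is a number $m$, depending only on $n$ and $\alpha$, with the following property. Given $x\in\X$ and $\delta>0$, one can use at most $m$ queries to list at most $m$ policies together with their rewards. If an optimal policy $x^*$ satisfies $\|x-x^*\|\le70\delta$, then some listed $x'$ satisfies
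$$
\|x'-x^*\|\le\delta,\qquad F(x')\ge F^*-\delta^2 .
$$
If $N=2$, one can take $m=n^{O(\alpha^5)}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

Let $\delta_t\coloneqq2^{-t}\sqrt2$ and $W_0\coloneqq\{R(0)\}$. Round $t=1,2,\ldots$ consists of three steps.
\begin{itemize}
\item[(1)] Apply Lemma~\ref{refine} with $\delta=\delta_t$ to every $x\in W_{t-1}$, and merge the lists.
\item[(2)] If $\delta_t^2\le\eps$, return the best listed policy.
\item[(3)] Otherwise, discard the policies whose reward is more than $\delta_t^2$ below the best listed reward. Let $W_t$ be a maximal $34\delta_t$-separated subset of the rest, chosen greedily.
\end{itemize}

\begin{theorem}\label{algthm}
Suppose that $\alpha>1$. For arbitrary regularizers, this algorithm returns an $\eps$-optimal policy. If the regularizers are piecewise smooth, it makes at most $C\eps^{-d(\alpha)/2}$ queries, where $C$ depends on the team but not on $\eps$.
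\end{theorem}

\begin{proof}
Fix an optimal policy $x^*$. We claim that every member of $W_t$ is $2\delta_t^2$-optimal, and that some member is within $35\delta_t$ of $x^*$. For $t=0$, the point $x=R(0)$ minimizes $H$. Hence $F(x)\ge F^*-1$ and
$$
\tfrac12\|x^*-x\|^2\le H(x^*)-H(x)\le J(x^*)-J(x)\le1 .
$$
Suppose that the claim holds for $t-1$. Since $35\delta_{t-1}=70\delta_t$, the merged list contains a $\delta_t^2$-optimal policy $x'$ within $\delta_t$ of $x^*$. Thus $x'$ is not discarded, and all remaining policies are $2\delta_t^2$-optimal. By maximality, some member of $W_t$ is within $34\delta_t$ of $x'$. This proves the claim, and the existence of $x'$ in the last round proves correctness.

The number of queries is at most
\begin{equation}\label{count}
1+m\sum_{t:\,\delta_t^2>\eps}|W_t| .
\end{equation}
Let $x\in W_t$. By \eqref{growth}, replacing $x_i$ with $\rB_i(x)$ increases $F$ by at least $\|x_i-\rB_i(x)\|^2/(2p_i)$. This gain is at most $2\delta_t^2$, so $\|x-\rB(x)\|\le2\sqrt N\delta_t$. For piecewise smooth regularizers, Theorem~\ref{dimthm}(b) gives $|W_t|=O(\delta_t^{-d(\alpha)})$. Summing the geometric series in \eqref{count} finishes the proof.
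\end{proof}

\section{Extension to Arbitrary Regularizers}\label{general}

The count in Theorem~\ref{dimthm}(b) uses derivatives and compactness, so it needs smoothness and gives no control of its constant. We now replace it with a count that uses only strong convexity. Let $D$ be the least positive integer such that
\begin{equation}\label{Ddef}
24L\sqrt{(1+\ln D)/D}\le10^{-3}.
\end{equation}
Then $D=O(\alpha^2\ln2\alpha)$. Step~1 below is related to the conditioning arguments of correlation rounding \cite{JKR19}, and Step~2 uses the telescoping argument for martingales in uniformly convex spaces \cite{Pis75}.

\begin{proposition}\label{packing}
Let $0<\delta\le\sqrt2$. Every $34\delta$-separated set $W$ of $2\delta^2$-optimal policies has at most $C_0(5/\delta)^{2D}$ points. The constant $C_0$ depends only on $r$, $(\pi_i)$ and $(\rho_i)$, and $C_0=1$ if $N=2$.
\end{proposition}

\begin{proof}
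Since $J$ is a polynomial, $\X$ can be covered by $C_0$ convex subsets on each of which
\begin{equation}\label{taylor}
J(x+z)\le J(x)+\langle\nabla J(x),z\rangle+\tfrac12z^TA(x)z+10^{-3}\|z\|^2
\end{equation}
holds for all points $x$ and $x+z$. If $N=2$, then $J$ is quadratic and one subset suffices. We may assume that $W$ is nonempty and lies in one of these subsets.

Put $\tau\coloneqq2\delta^2\le4$. For a nonempty set $E\subset W$ with mean $\bar x_E$, define
$$
\Phi(E)\coloneqq\frac1{|E|}\sum_{x\in E}H(x)-H(\bar x_E)\ge0,\qquad\Psi(E)\coloneqq\Phi(E)+\diam(E)^2+\tau .
$$
Since $F(x)\ge F(\bar x_E)-\tau$ for all $x\in E$,
\begin{equation}\label{gap}
\Phi(E)\le\frac1{|E|}\sum_{x\in E}J(x)-J(\bar x_E)+\tau\le1+\tau .
\end{equation}
For two-point sets, this gives $\diam(W)^2\le8(1+\tau)$. Hence $\Psi(W)\le49$.

Choose a nonempty $E_0\subset W$ that maximizes $|E|/\Psi(E)^D$. We will show that $E_0$ is a single point. It then follows that $|W|\le(\Psi(W)/\tau)^D\le(5/\delta)^{2D}$, as required. Write $\Phi,\Psi,\bar x$ for the quantities attached to $E_0$. Let $X$ be uniform on $E_0$, and put $Z\coloneqq X-\bar x$ and $G\coloneqq A(\bar x)Z$.

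\emph{Step 1: the coordinates of $G$ have Gaussian tails.} Let $E\subset E_0$ have probability $q\in(0,1)$, and let $E'\coloneqq E_0\setminus E$. By the choice of $E_0$,
$$
\Psi(E)\ge q^{1/D}\Psi\ge\Psi-\frac\Psi D\ln\frac1q .
$$
As $\diam(E)\le\diam(E_0)$, this gives $\Phi-\Phi(E)\le(\Psi/D)\ln(1/q)$. The same holds for $E'$ with $1-q$ in place of $q$. By strong convexity,
\begin{align}
\frac q2\|\bar x_E-\bar x\|^2&\le qH(\bar x_E)+(1-q)H(\bar x_{E'})-H(\bar x)\nonumber\\
&=\Phi-q\Phi(E)-(1-q)\Phi(E')\le\frac\Psi D\,q\ln\frac eq .\label{split}
\end{align}
Let $\sigma\coloneqq L\sqrt{\Psi/D}$. Fix a coordinate $l$ and $s\ge0$, and take $E=\{G_l>s\}$. This is a proper subset because $\E G_l=0$. If it is nonempty, then
$$
s\le L\|\bar x_E-\bar x\|\le\sigma\sqrt{2\ln(e/q)} .
$$
The same applies to $-G_l$, so $\rP(|G_l|>s)\le2e\cdot e^{-s^2/(2\sigma^2)}$. With $s_j\coloneqq3\sigma\sqrt j$, we obtain
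\begin{equation}\label{tails}
\rP(|G_l|>s_j)\le2^{-j}\quad(j=0,1,\ldots),\qquad|G_l|\le L\sqrt\Psi\le s_D .
\end{equation}

\emph{Step 2: rare events carry little of $Z$.} Let $X^{(j)}$ be the average of $2^j$ independent copies of $X$, and put $\kappa_j\coloneqq\E\|X^{(j)}-\bar x\|$. The variable $X^{(j+1)}$ is the midpoint of two independent copies of $X^{(j)}$. By Jensen's inequality, their expected distance is at least $\kappa_j$. Strong convexity gives $\E H(X^{(j+1)})\le\E H(X^{(j)})-\kappa_j^2/8$. Since $\E H(X^{(j)})\ge H(\bar x)$ for all $j$,
\begin{equation}\label{squares}
\sum_{j\ge0}\kappa_j^2\le8\Phi .
\end{equation}
Next, let $\xi$ be a centered real random variable, and let $\mathcal E$ be an event of probability at most $1/k$. Take $k$ independent copies $(\xi_i,\mathcal E_i)$ and independent uniform signs $\omega_i$. Then
$$
2\,\E\Big|\sum_i\xi_i\Big|\ge\E\Big|\sum_i\omega_i\xi_i\Big|\ge\E\max_i|\xi_i|\ge\frac ke\,\E\big[|\xi|\mathbf 1_{\mathcal E}\big].
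$$
The first inequality is symmetrization. The last one comes from the disjoint events on which exactly one $\mathcal E_i$ occurs, together with $(1-1/k)^{k-1}\ge1/e$. Take $\xi=Z_l$, $\mathcal E=\{|G_l|>s_j\}$ and $k=2^j$, and sum over $l$:
\begin{equation}\label{rare}
\sum_l\E\big[|Z_l|\mathbf 1_{\{|G_l|>s_j\}}\big]\le2e\,\kappa_j .
\end{equation}

\emph{Step 3: $E_0$ is a single point.} By \eqref{tails},
$$
|G_l|\le\sum_{j=0}^{D-1}(s_{j+1}-s_j)\mathbf 1_{\{|G_l|>s_j\}},\qquad s_{j+1}-s_j\le\frac{3\sigma}{\sqrt{j+1}} .
$$
Using \eqref{rare}, \eqref{squares} and $\Phi\le\Psi$, we get
$$
\tfrac12\E\langle Z,G\rangle\le3e\sigma\sum_{j=0}^{D-1}\frac{\kappa_j}{\sqrt{j+1}}\le3e\sigma\sqrt{8\Phi(1+\ln D)}\le24L\Psi\sqrt{\frac{1+\ln D}{D}} .
$$
Together with \eqref{Ddef}, \eqref{taylor} and \eqref{gap}, this gives $\Phi\le\Psi/500+\tau$.

By Markov's inequality, the set $E=\{\|Z\|\le2\kappa_0\}$ has probability at least $1/2$, so $\Psi(E)\ge\Psi/2$. By \eqref{squares}, $\diam(E)^2\le16\kappa_0^2\le128\Phi$. Also $\Phi(E)\le2\Phi$: this is clear if $E=E_0$, and otherwise follows because the terms in \eqref{split} are nonnegative. Thus
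$$
\Psi/2\le130\Phi+\tau\le0.26\,\Psi+131\tau .
$$
Hence $\diam(E_0)^2\le\Psi\le546\tau<(34\delta)^2$. Since $W$ is $34\delta$-separated, $E_0$ is a single point.
\end{proof}

\begin{theorem}\label{genthm}
Suppose that $\alpha>1$. For arbitrary regularizers, the algorithm of Section~\ref{alg} makes at most $C\eps^{-D}$ queries, where $D=O(\alpha^2\ln2\alpha)$ and $C$ depends only on $r$, $(\pi_i)$ and $(\rho_i)$. If $N=2$, it uses
$$
n^{O(\alpha^5)}\,(1/\eps)^{O(\alpha^2\ln2\alpha)}
$$
queries and real arithmetic operations, with absolute implied constants. No algorithm that is correct on all regularizers has a query exponent at most $\frac\pi4\alpha^2-1$ on all teams with spectral radius $\alpha$.
\end{theorem}

\begin{proof}
Proposition~\ref{packing} applies to each $W_t$, so \eqref{count} is at most $1+2mC_0(25/\eps)^D$. If $N=2$, then $C_0=1$ and $m=n^{O(\alpha^5)}$. Forming the queries in Appendix~\ref{app2}, evaluating $J$ and thinning the lists take a number of operations polynomial in $n$ and in the number of queries. The last assertion follows from Theorem~\ref{lowthm}(b) and \eqref{dbound}.
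\end{proof}

\section{Conclusion}\label{conc}

The spectral radius introduced in \cite{Sal20} continues to control regularized teams after contraction fails. For piecewise smooth regularizers, each time it passes a Euclidean projection constant, the worst-case dimension of the person-by-person optimal set grows by one and the optimal query exponent grows by one half.

Two questions remain. For arbitrary regularizers, we have placed the exponent only between $d(\alpha)/2$ and $O(\alpha^2\ln2\alpha)$, and we do not know whether the lower value is exact. We also do not know whether, for piecewise smooth regularizers, the exponent $d(\alpha)/2$ can be attained with a constant polynomial in $n$.

\appendices

\section{Proof of Lemma~\ref{normal}}\label{app1}

For two policies, Jensen's inequality gives
$$
\rho_i\sum_y\pi_i(y)\|\gamma_i(\cdot|y)-\gamma_i'(\cdot|y)\|^2\ge\rho_i\Big(\sum_y\pi_i(y)\|\gamma_i(\cdot|y)-\gamma_i'(\cdot|y)\|\Big)^2=\frac{\|x_i-x_i'\|^2}{p_i}.
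$$
So $H_i$ is $(1/p_i)$-strongly convex. The claim for $H$ follows from $\sum_i\|z_i\|^2/p_i\ge\|z\|^2$.

The diagonal blocks of $\nabla^2J(x)$ vanish. For $i\ne j$, the entry indexed by $(y_i,u_i)$ and $(y_j,u_j)$ is $\bar r(y_i,u_i,y_j,u_j)/\sqrt{p_i\rho_ip_j\rho_j}$, where $\bar r$ is the average of $r$ over the observations and actions of the other agents. Suppose that $\lambda_i\le\lambda_j$; the other case is symmetric. Subtract $\frac12(\max_{u_i}\bar r+\min_{u_i}\bar r)$ from $\bar r$. This term does not depend on $u_i$, so the bilinear form on $\T\times\T$ is unchanged. The new entries define $A(x)$, and their absolute values are at most
$$
\frac{\lambda_i}{2\sqrt{p_i\rho_ip_j\rho_j}}\le\frac{t_it_j}{w_iw_j}=b_{ij}.
$$
If $N=2$, then $\bar r=r$ does not depend on $x$.\hfill$\square$

\section{Proof of Lemma~\ref{refine}}\label{app2}

Put $\beta\coloneqq\delta/\sqrt L$ and $g^*\coloneqq\nabla J(x^*)$, so that $R(g^*)=x^*$. Suppose that $v\in\X$ satisfies
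\begin{equation}\label{target}
\|\nabla J(v)-g^*\|_*\le\beta,
\end{equation}
and let $x'\coloneqq\rB(v)$. By \eqref{dual}, $\|x'-x^*\|\le\beta\le\delta$. The definition of $x'$ and the Lipschitz bound on $\nabla J$ give
$$
H(x')-H(x^*)\le\langle\nabla J(v),x'-x^*\rangle,\qquad J(x^*)-J(x')\le-\langle g^*,x'-x^*\rangle+\tfrac L2\beta^2 .
$$
Adding these, $F^*-F(x')\le(1+L/2)\beta^2\le\delta^2$. It therefore suffices to produce a family of points $v$, one of which satisfies \eqref{target}, and to list their best responses.

For general $N$, take a $(\beta/L)$-net of $\{v\in\X:\|v-x\|\le70\delta\}$. By comparing volumes, there is one with at most $(1+140L^{3/2})^n$ points.

For $N=2$, we use the potential argument of mirror descent \cite{NeYu83}. Write $A$ for the constant matrix $A(x)$. Take all points $v=R(g)$ with
$$
g=\nabla J(x)+\beta L^{-2}(h_1+\cdots+h_k),\qquad0\le k\le4900L^5,
$$
where each $h_j$ is a row of $A$ or its negative. There are $n^{O(\alpha^5)}$ choices. Define
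$$
\phi(g)\coloneqq H^*(g)-\langle g,x^*\rangle+H(x^*)\ge0 .
$$
By \eqref{dual}, $\phi(g+h)\le\phi(g)+\langle h,R(g)-x^*\rangle+\frac12\|h\|_*^2$. As $\phi(g^*)=0$, we have $\phi(\nabla J(x))\le\frac12(70L\delta)^2$.

Start from $g=\nabla J(x)$. If $v=R(g)$ violates \eqref{target}, then $\|A(v-x^*)\|_\infty>\beta$. Some signed row $h$ of $A$ then satisfies $\langle h,v-x^*\rangle<-\beta$ and $\|h\|_*\le L$. Adding $\beta L^{-2}h$ to $g$ lowers $\phi$ by more than $\beta^2/(2L^2)=\delta^2/(2L^3)$. Since $\phi\ge0$, this can happen at most $4900L^5$ times. Hence one of the chosen points satisfies \eqref{target}.\hfill$\square$

\end{document}
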